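\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\DeclareMathOperator{\diag}{diag}

\title{FSAI preconditioning for singular irreducible M-matrices:\\ a short proof by leading principal minors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bick and Nabben extended the factorized sparse approximate inverse (FSAI) preconditioner to singular irreducible M-matrices $A$ of order $n\ge 2$. The two triangular patterns must contain the diagonal and omit the positions $(n,p)$ and $(p,n)$ for some $p<n$. Then the factors $L$ and $U$ exist and are non-negative and non-singular, and $LAU$ is a singular M-matrix with positive diagonal. If no other position is omitted, the factors give a (1,2)-inverse of $A$. We give a short proof of these results. Its central step is to increase one diagonal entry of $A$, keeping $L$ and $U$ fixed, and to look at leading principal minors. The FSAI theory for non-singular matrices is not used. We also show that the condition on the patterns cannot be weakened if the results are to hold for all such $A$.
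\end{abstract}

\noindent{\bf AMS:} 65F08, 65F10, 15B48, 15A09

\section{Introduction}

Krylov subspace methods for a large sparse system
\[
Ax=b,\qquad A\in\mathbb R^{n\times n},
\]
usually need a preconditioner. Sparse approximate inverses are a popular choice, because applying them takes only matrix-vector products. The FSAI method of Kolotilina and Yeremin \cite{KY} builds such a preconditioner from a lower triangular matrix $L$ and an upper triangular matrix $U$ with prescribed nonzero patterns. They proved that for a non-singular M-matrix $A$ the factors always exist and $LAU$ is again a non-singular M-matrix.

Markov chains and graph Laplacians lead to M-matrices that are singular. Approximate inverses for Markov chains were studied by Benzi and T\r{u}ma \cite{BT}. For FSAI the singular irreducible case is due to Bick and Nabben \cite{BN}, who omit the positions $(n,n-1)$ and $(n-1,n)$ from the patterns and remark that any pair $(n,p)$, $(p,n)$ with $p<n$ would do. Under this restriction $L$ and $U$ are non-negative and non-singular, and $LAU$ is a singular M-matrix with positive diagonal. The complete patterns lead to a (1,2)-inverse of $A$.

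The proof in \cite{BN}, which is the only one we know, treats these properties one at a time. Non-negativity is obtained from a family of auxiliary matrices. The M-matrix property is first shown for $LA$ and $AU$, using positive null vectors. For the diagonal, the theorem of \cite{KY} is applied to two submatrices of $A$, the second time after an interchange of rows and columns. The (1,2)-inverse is verified by multiplying out the block form of $LAU$.

Here we obtain the M-matrix property and the positive diagonal together, from one identity. If column $m$ of $L$ and row $m$ of $U$ vanish off the diagonal, then
\[
L\,(A+t\,e_me_m^T)\,U=LAU+t\,l_{mm}u_{mm}\,e_me_m^T .
\]
For $t>0$ the left side visibly has positive leading principal minors, and the right side is a Z-matrix. Hence this matrix is a non-singular M-matrix. The index $m=n$ is always available, and omitting $(n,n-1)$ and $(n-1,n)$ is just what makes $m=n-1$ available too. This replaces the null vectors, the interchange and the appeal to \cite{KY}. The (1,2)-inverse then turns out to be the inverse of the leading block of $A$, bordered by zeros.

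Several ingredients are not new. The existence argument and the sign computation in Proposition~\ref{prop:signs} are those of \cite{BN}, which extend \cite{KY}. Making a singular irreducible M-matrix non-singular by increasing its diagonal is a standard device, see e.g.\ \cite[Section 2]{CV}. The bordered inverse is a classical generalized inverse, see \cite{CM}.

Section 2 collects the textbook facts we need, and Section 3 defines the FSAI factors. The proof is in Section 4. Section 5 contains a small example and shows that the restriction on the patterns is sharp.

\section{M-matrices and generalized inverses}

All matrices are real, inequalities are entrywise, and $e_m$ is the $m$-th unit vector. We write $C[K]$ for the principal submatrix of $C$ on the index set $K$, and $C_k=C[\{1,\dots,k\}]$. The empty minor equals $1$. A matrix $X$ is a \emph{(1,2)-inverse} of $A$ if $AXA=A$ and $XAX=X$.

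\begin{definition}
A square matrix is a \emph{Z-matrix} if none of its off-diagonal entries is positive. It is an \emph{M-matrix} if it equals $sI-N$ with $N\ge0$ and $s\ge\rho(N)$, where $\rho$ is the spectral radius.
\end{definition}

We use two classical results, see \cite{FP} and \cite[Chapter 6, Theorems 2.3, 4.6 and 4.16]{BP}.

\begin{theorem}\label{thm:minors}
A Z-matrix $C$ is an M-matrix if and only if all its principal minors are non-negative. Moreover, for a Z-matrix $C$ the following conditions are equivalent:
\begin{enumerate}
\item[(1)] $C$ is a non-singular M-matrix;
\item[(2)] all principal minors of $C$ are positive;
\item[(3)] all leading principal minors of $C$ are positive;
\item[(4)] $C$ is invertible and $C^{-1}\ge0$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:proper}
All proper principal submatrices of a singular irreducible M-matrix are non-singular M-matrices.
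\end{theorem}

The sufficiency of (3) is the key to our proof, and it is elementary. Indeed, write $C=\left[\begin{smallmatrix}C'&-y\\-z^T&\gamma\end{smallmatrix}\right]$ with $y,z\ge0$. Then (4) follows from (3) by induction on the order, because
\[
C^{-1}=\begin{bmatrix}C'^{-1}&0\\0&0\end{bmatrix}
+\frac{\det C'}{\det C}\begin{bmatrix}C'^{-1}y\\1\end{bmatrix}
\begin{bmatrix}z^TC'^{-1}&1\end{bmatrix}.
\]

\section{The FSAI preconditioner}

Let $A=[a_{ij}]$ have order $n\ge2$. Fix nonzero patterns
\[
S_L\subseteq\{(i,j):i\ge j\},\qquad S_U\subseteq\{(i,j):i\le j\},
\]
each containing all diagonal positions. The \emph{FSAI factors} are matrices $L=[l_{ij}]$ and $U=[u_{ij}]$ that vanish outside $S_L$ and $S_U$, respectively, and satisfy
\begin{equation}\label{eq:fsai}
(LA)_{ij}=\delta_{ij}\ \text{ for }(i,j)\in S_L,\qquad
(AU)_{ij}=\delta_{ij}\ \text{ for }(i,j)\in S_U .
\end{equation}
They are called $L_G$ and $U_G$ in \cite{BN}. We put
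\[
M=LAU,\qquad d_i=M_{ii},\qquad D=\diag(d_1,\dots,d_n).
\]
The left and right preconditioners are $D^{-1/2}L$ and $UD^{-1/2}$, so the $d_i$ must be positive.

Let $I_i=\{k:(i,k)\in S_L\}$ and $J_i=\{k:(k,i)\in S_U\}$. The largest element of $I_i$ is $i$. Hence \eqref{eq:fsai} says that the entries of row $i$ of $L$ in the positions $I_i$ form a solution $x^T$ of
\begin{equation}\label{eq:local}
x^TA[I_i]=(0,\dots,0,1).
\end{equation}
Transposing $A$ and exchanging the roles of the two patterns replaces $L,U,M$ by $U^T,L^T,M^T$. Statements about $U$, and about the upper triangle of $M$, will therefore follow by transposition.

Our condition on the patterns is that
\begin{equation}\label{eq:P}
(n,p)\notin S_L\quad\text{and}\quad(p,n)\notin S_U\qquad\text{for some }p<n .
\end{equation}
The theorems of \cite{BN} are stated for $p=n-1$.

\section{Main results}

We begin with existence and signs.

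\begin{proposition}\label{prop:signs}
Let $A$ be a singular irreducible M-matrix and assume \eqref{eq:P}. Then $L$ and $U$ exist and are unique. They are non-negative with positive diagonal, hence non-singular, and $M$ is a Z-matrix.
\end{proposition}

\begin{proof}
The set $I_i$ misses $n$ if $i<n$, and it misses $p$ if $i=n$. So $A[I_i]$ is a non-singular M-matrix, and the only solution of \eqref{eq:local} is the last row of $A[I_i]^{-1}\ge0$. Its last entry is $l_{ii}=\det A[I_i\setminus\{i\}]/\det A[I_i]>0$. The claims on $U$ follow by transposition.

Let $k<i$. If $k\in I_i$, then $(LA)_{ik}=0$. Otherwise $(LA)_{ik}=\sum_{r\in I_i}l_{ir}a_{rk}\le0$, as only off-diagonal entries of $A$ occur. Hence
\begin{equation}\label{eq:entry}
M_{ij}=\sum_{k\le j}(LA)_{ik}\,u_{kj}\le0\qquad\text{for }j<i,
\end{equation}
and transposition covers $j>i$.
\end{proof}

The next theorem is the central one.

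\begin{theorem}\label{thm:main}
Let $A$ be a singular irreducible M-matrix and assume \eqref{eq:P}. Then $M=LAU$ is a singular M-matrix, and all its diagonal entries are positive.
\end{theorem}

\begin{proof}
Let $m$ be an index such that column $m$ of $L$ and row $m$ of $U$ vanish off the diagonal. For $t>0$ put $\tilde A=A+t\,e_me_m^T$. Then
\[
\tilde M:=L\tilde AU=M+t\,l_{mm}u_{mm}\,e_me_m^T
\]
is a Z-matrix. The minor $\det\tilde A_k$ equals $\det A_k$ for $k<m$, and it equals $\det A_k+t\det A[\{1,\dots,k\}\setminus\{m\}]$ for $k\ge m$. It is positive in both cases, since $\det A=0$ and the proper principal minors of $A$ are positive. As $L$ is lower and $U$ is upper triangular,
\[
\det\tilde M_k=\det L_k\,\det\tilde A_k\,\det U_k>0\qquad(k=1,\dots,n).
\]
By Theorem~\ref{thm:minors}, all principal minors of $\tilde M$ are positive. In particular $d_i=\tilde M_{ii}>0$ for $i\ne m$. Letting $t\to0$ shows that $M$ is an M-matrix, and it is singular because $A$ is.

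The choice $m=n$ is always allowed and proves everything except $d_n>0$. If $p=n-1$, the choice $m=n-1$ is allowed as well and gives $d_n>0$. For smaller $p$, first delete the positions $(i,p)$ and $(p,i)$ with $p<i<n$ from the patterns. This preserves \eqref{eq:P}, the last row of $L$ and the last column of $U$, and hence $d_n$. Now $m=p$ is allowed.
\end{proof}

Finally, consider the complete patterns
\begin{equation}\label{eq:full}
S_L=\{(i,j):i\ge j\}\setminus\{(n,p)\},\qquad
S_U=\{(i,j):i\le j\}\setminus\{(p,n)\},
\end{equation}
and put $B=A_{n-1}$ and $D^-=\diag(d_1^{-1},\dots,d_{n-1}^{-1},0)$.

\begin{theorem}\label{thm:full}
Let $A$ be a singular irreducible M-matrix, and let the patterns be given by \eqref{eq:full} with $p<n$. Then
\[
UD^-L=\begin{bmatrix}B^{-1}&0\\0&0\end{bmatrix},
\]
and this matrix is a (1,2)-inverse of $A$. If $p=n-1$, then moreover
\[
M=\diag(d_1,\dots,d_{n-2})\oplus\begin{bmatrix}d_{n-1}&b\\c&d_n\end{bmatrix}
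\qquad\text{with}\quad d_{n-1}d_n=bc .
\]
\end{theorem}

\begin{proof}
For $j<i<n$ every term in \eqref{eq:entry} is zero. Together with transposition this gives $L_{n-1}BU_{n-1}=M_{n-1}=D_{n-1}$. Thus $U_{n-1}D_{n-1}^{-1}L_{n-1}=B^{-1}$, which is the stated formula for $X=UD^-L$. Clearly $XAX=X$. The matrix $A-AXA$ vanishes except possibly in position $(n,n)$, where it equals the Schur complement $\det A/\det B=0$.

If $p=n-1$, the terms in \eqref{eq:entry} also vanish for $i=n$ and $j\le n-2$. With transposition this gives the form of $M$, and $\det M=0$ gives $d_{n-1}d_n=bc$.
\end{proof}

For $p=n-1$, Proposition~\ref{prop:signs} and Theorems~\ref{thm:main} and~\ref{thm:full} contain all the results of \cite[Proposition 4.1 and Theorems 4.2--4.6]{BN}.

\section{Examples}

\begin{example}
Let $A$ be the Laplacian of a triangle, and use the patterns \eqref{eq:full}. Then $U=L^T$. For $p=2$ we have
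\[
A=\begin{bmatrix}2&-1&-1\\-1&2&-1\\-1&-1&2\end{bmatrix},\quad
L=\frac16\begin{bmatrix}3&0&0\\2&4&0\\2&0&4\end{bmatrix},\quad
M=\frac16\begin{bmatrix}3&0&0\\0&4&-4\\0&-4&4\end{bmatrix}.
\]
So $M$ can be reducible and need not have a positive null vector. The null vector argument that \cite{BN} uses for $LA$ therefore does not carry over directly to $LAU$. The proof of \cite[Theorem 4.3]{BN} passes from the sign pattern of $LAU$ to the M-matrix property without a further argument, and the proof of Theorem~\ref{thm:main} supplies this step.

For $p=1$ the last row of $L$ is $\frac16(0,2,4)$, and
\[
M=\frac16\begin{bmatrix}3&0&-3\\0&4&-2\\-3&-2&4\end{bmatrix}.
\]
Thus for $p<n-1$ the nonzero off-diagonal entries of $M$ need not be confined to $(n,p)$ and $(p,n)$, as a remark in \cite{BN} suggests. This is why the block form in Theorem~\ref{thm:full} is stated only for $p=n-1$.
\end{example}

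Directed cycles show that \eqref{eq:P} cannot be weakened.

\begin{proposition}
If the patterns violate \eqref{eq:P}, then there is a singular irreducible M-matrix $A$ for which either \eqref{eq:fsai} has no solution or $d_n=0$.
\end{proposition}

\begin{proof}
By assumption $I_n\cup J_n=\{1,\dots,n\}$. List the indices as $s_1,\dots,s_n$ so that $s_1=n$ and $I_n=\{s_1,\dots,s_r\}$, and put $s_{n+1}=n$. Let row $s_k$ of $A$ be $e_{s_k}^T-e_{s_{k+1}}^T$. Then $A$ is the identity minus a cyclic permutation matrix, so it is a singular irreducible M-matrix.

Suppose that \eqref{eq:fsai} has a solution. Then $r<n$, since otherwise the last row of $LA$ would be $e_n^T$, whereas $A$ has zero row sums. Put $q=s_{r+1}$. The rows of $A$ indexed by $I_n$ add up to $e_n^T-e_q^T$. So the all-ones vector is the unique solution of \eqref{eq:local} for $i=n$, and $d_n=u_{nn}-u_{qn}$. For $r<k\le n$ we have $s_k\in J_n\setminus\{n\}$, hence
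\[
0=(AU)_{s_k,n}=u_{s_k,n}-u_{s_{k+1},n}.
\]
Summing over these $k$ gives $u_{qn}=u_{nn}$, that is, $d_n=0$.
\end{proof}

\end{document}
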